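# A Short Proof of the Feige–Kilian Theorem on Semirandom Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semirandom model of Feige and Kilian, an independent set $S$ is planted in an $n$-vertex graph, each pair in $S\times\bar S$ becomes an edge with probability $p$, and an adversary adds any further edges that keep $S$ independent. Feige and Kilian proved that for $|S|=\alpha n$ and $p=(1+\epsilon)\ln n/(\alpha n)$, with $\alpha,\epsilon>0$ constant, an independent set of size $\alpha n$ can be found in polynomial time with high probability. Their algorithm is randomized and has five phases.

We give a short proof with a deterministic algorithm. It solves one semidefinite program, essentially that of McKenzie, Mehta and Trevisan, and uses each row of the solution, shifted by a constant, as the objective of the standard linear program for independent set. With high probability one of these linear programs has $S$ as its unique optimum. Nothing is rounded or repaired, and the analysis rests on a single edge-counting inequality for a random subgraph.

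## 1 Introduction

### 1.1 Semirandom instances

Large independent sets are hard to find in the worst case. In a purely random graph with a large planted independent set, on the other hand, vertex degrees often give the answer away. Semirandom models, introduced for coloring by Blum and Spencer [3], lie between these extremes: a few edges are random and the rest are adversarial.

Feige and Kilian [8] determined, to first order, how many random edges are needed when the planted independent set has linear size. Our purpose is to give a simple proof of their algorithmic theorem.

### 1.2 The model

Let $V$ be a set of $n$ vertices. An instance $G=(V,E)$ with parameters $K$ and $p$ is produced as follows.

1. A set $S\subseteq V$ of size $K$ is fixed, in any manner. We write $\bar S=V\setminus S$.
2. Each pair in $S\times\bar S$ is made an edge independently with probability $p$. The resulting graph is $G_{\min}$.
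3. An adversary inspects $S$ and $G_{\min}$, and obtains $G$ by adding any edges that do not have both endpoints in $S$.

The algorithm sees only $G$. The adversary may create other independent sets that are larger than $S$ or indistinguishable from it, so we ask for a short list of independent sets that includes $S$.

In the *$d$-neighbors model*, also from [8], Step 2 instead joins each vertex of $\bar S$, independently, to a uniformly random $d$-element subset of $S$.

**Notation:** $N(B)$ is the set of neighbors of $B$ in $G$, and $\mathbf 1_S$ is the indicator vector of $S$. For $w\in\mathbb R^V$ we write $w(B)=\sum_{v\in B}w_v$. Row $u$ of a matrix $X$ is $X_u$. "With high probability" means with probability $1-o(1)$, uniformly over all adversaries.

### 1.3 Our results

**Theorem 1** *For every constant $0<\alpha\le1$ there are a constant $d$ and a deterministic polynomial time algorithm with the following property. If $K\ge\alpha n$ and*
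$$p\ge\frac{\ln n+d\ln\ln n}{K},$$
*then with high probability the algorithm outputs a list of at most $n$ independent sets of $G$, one of which is $S$.*

For $K=\alpha n$ and any constant $\epsilon>0$, the value $p=(1+\epsilon)\ln n/(\alpha n)$ meets this condition once $n$ is large, and the largest set on the list has at least $\alpha n$ vertices. Theorem 1 therefore contains the main theorem of Feige and Kilian [8, Theorem 1]. They also show that $1+\epsilon$ cannot be replaced by $1-\epsilon$ unless $NP\subseteq BPP$. We do not revisit their hardness results or their work on bisection.

The same argument covers the $d$-neighbors model, for which [8] announces a result without proof.

**Theorem 2** *With $\alpha$ and $d$ as in Theorem 1, let $K\ge\max(\alpha n,d)$. In the $d$-neighbors model, the same algorithm lists $S$ with probability at least $1-1/n$.*

As in [8], a result on coloring follows. The coloring model is described in Section 3.

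**Theorem 3** *Let $k$ and $\epsilon>0$ be constants and let $p\ge(1+\epsilon)k\ln n/n$. Given a semirandom $k$-colorable graph, a deterministic polynomial time algorithm with high probability lists every planted color class of size at least $n/k$. If the classes have equal sizes, it finds a $k$-coloring with high probability.*

### 1.4 Techniques and related work

The algorithm of [8] cuts the graph into pieces by repeated semidefinite programming, and then splits the pieces by random hyperplanes. It guesses which pieces to merge and purifies their union by a generalized matching. Finally it grows the result by iterated maximum matchings. The analysis uses three properties of $G_{\min}$: collision, expansion and sparseness. Coja-Oghlan [6, 7] extended the result to planted sparse subgraphs and to polynomial expected time. Later work treats much smaller planted sets when $p$ is larger [2, 4, 14].

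The closest work to ours is by McKenzie, Mehta and Trevisan [14]. They use a "crude" semidefinite program, in the sense of [12], whose optimum clusters most of $S$. **Our first phase is their program with nonnegativity constraints added, and the exchange argument in Lemma 6 is theirs.** They bound the interaction between $S$ and $\bar S$ by Grothendieck's inequality, following [11]. We only need the formula for the probability that a random hyperplane separates two vectors [9], because that formula is exact on orthogonal pairs.

The exact recovery step of [14] is greedy and requires $p=\Omega(n^{-1/3})$ when $K$ is linear, so it does not give the Feige–Kilian theorem. The shortest route we know from existing work is to round their solution to an approximation of $S$, and then append the expansion lemma and the two matching phases of [8].

Our main observation makes these steps unnecessary. If a row of the semidefinite solution is roughly $\mathbf 1_S$, then adding a constant to its entries gives weights for which the ordinary linear relaxation is *exact*. Exactness comes from a weighted Hall condition on the subsets of $\bar S$. The row takes care of the large subsets, and the added constant takes care of the small ones. Moreover, one inequality about the random edges serves both the semidefinite and the linear program.

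The link between Hall-type conditions and this linear program (Lemma 8) is classical; see Nemhauser and Trotter [15] and the weighted crown decompositions of [5]. Related integrality arguments appear in work on stable instances [1, 13]. We include the proof.

## 2 Finding large independent sets

Decreasing $\alpha$ if necessary, we take it to be rational. Throughout, $K\ge\alpha n$ and
$$\delta=\frac{\alpha}{40},\qquad d=\left\lceil\frac{12}{\alpha\delta^2}\right\rceil .$$
The whole algorithm appears in Figure 1. Both phases run in polynomial time; the routine matter of numerical precision in Phase 1 is discussed in Appendix A.

> **Phase 1.** Find a feasible solution $X$, with value within $\delta/2$ of the optimum, to the following program over symmetric $V\times V$ matrices:
> $$\max\sum_{u,v\in V}X_{uv}\quad\text{subject to}\quad X\succeq0,\quad X_{vv}=1,\quad X_{uv}\ge0,\quad X_{uv}=0\text{ for }(u,v)\in E.$$
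>
> **Phase 2.** For each $r\in V$, set $w_v=X_{rv}+\alpha/4$ for all $v$, and solve
> $$\mathrm{LP}(w):\quad\max\sum_{v\in V}w_vx_v\quad\text{subject to}\quad x\in[0,1]^V,\quad x_u+x_v\le1\text{ for }(u,v)\in E.$$
> If the optimum found is the indicator vector of a set, put that set on the list.

Figure 1: The algorithm. It lists at most $n$ sets, all of them independent.

Section 2.1 shows that $G_{\min}$ is likely to have a property that we call being typical. Sections 2.2 and 2.3 show that the algorithm then lists $S$, whatever the adversary does.

### 2.1 Preliminaries

Let $H$ be a bipartite multigraph with sides $S$ and $\bar S$. For $R\subseteq S$ and $B\subseteq\bar S$, let $e_H(R,B)$ be the number of its edges between $R$ and $B$.

**Definition 1** *$H$ is* well spread *if every vertex of $\bar S$ has degree $d$ in $H$ and*
$$\frac{e_H(R,B)}{d}\le\frac{|R||B|}{K}+\delta\,(|R|+|B|)\qquad\text{for all }R\subseteq S,\ B\subseteq\bar S.\tag{1}$$
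*$G_{\min}$ is* typical *if there is a well spread $H$ all of whose edges are edges of $G_{\min}$.*

**Lemma 4** *Form $H$ by joining each vertex of $\bar S$ to $d$ vertices of $S$, all chosen uniformly and independently. Then $H$ is well spread with probability at least $1-1/n$.*

**Proof:** Fix $R$ and $B$ with $s=|R|+|B|\ge1$. The variable $Z=e_H(R,B)$ is binomial with mean $\mu=d|R||B|/K\le ds^2/K$, and (1) says that $Z\le\mu+t$, where $t=\delta ds$.

Put $\lambda=\delta K/s$ and $\theta=\ln(1+\lambda)$. Then $\lambda\mu\le t$. The standard bound $\theta\ge2\lambda/(2+\lambda)$ rearranges to $\lambda-\theta\le\lambda\theta/2$. Since $\mathbb E[e^{\theta Z}]\le e^{\lambda\mu}$, Markov's inequality gives
$$\Pr[Z>\mu+t]\le e^{\mu(\lambda-\theta)-\theta t}\le e^{-\theta t/2}=(1+\lambda)^{-\delta ds/2}.$$
By Bernoulli's inequality and the choice of $d$, we have $(1+\lambda)^{\delta d/4}\ge\lambda\delta d/4\ge3n/s$. So (1) fails for this pair with probability at most $(s/3n)^{2s}$.

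There are $\binom ns\le(3n/s)^s$ pairs with a given $s$. The total failure probability is therefore at most
$$\sum_{s=1}^n\Big(\frac{s}{3n}\Big)^s\le\frac1n\sum_{s\ge1}\frac{s}{3^s}<\frac1n.\qquad\square$$

**Lemma 5** *Under the hypotheses of Theorem 1, $G_{\min}$ is typical with high probability. Under those of Theorem 2, it is typical with probability at least $1-1/n$.*

**Proof:** We may generate $G_{\min}$ as follows, independently for each $v\in\bar S$. First choose the degree $d_v$, which is $\mathrm{Bin}(K,p)$ in the first model and $d$ in the second. Then draw an infinite sequence of independent uniform elements of $S$, and join $v$ to the first $d_v$ distinct ones.

The first $d$ terms of these sequences define a multigraph $H$ distributed as in Lemma 4. If $d_v\ge d$ for all $v$, then every edge of $H$ lies in $G_{\min}$. This settles the second model.

In the first model, $\Pr[d_v<d]$ decreases with $p$, so we may assume that $Kp=\ln n+d\ln\ln n$. Then
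$$\Pr[d_v<d]\le\sum_{j<d}(Kp)^je^{-p(K-j)}=O\big((\ln n)^{d-1}e^{-Kp}\big)=O\Big(\frac1{n\ln n}\Big),$$
and a union bound over $v$ finishes the proof. $\square$

From now on $G_{\min}$ is typical, and $H$ is a well spread multigraph all of whose edges lie in $G$. The algorithm does not know $H$.

### 2.2 An approximate solution from semidefinite programming

The constraints of Phase 1 force every entry of $X$ to lie in $[0,1]$.

**Lemma 6** *There is a vertex $r\in S$ with $\|X_r-\mathbf 1_S\|_1\le\alpha n/4$.*

**Proof:** We first bound $C=\sum_{u\in S,\,v\in\bar S}X_{uv}$. Write $X_{uv}=\langle z_u,z_v\rangle$ for unit vectors $z_v$, and let $P$ be the set of vertices whose vectors lie on one side of a uniformly random hyperplane through the origin. Two vertices $u,v$ are separated with probability
$$\frac{\arccos X_{uv}}{\pi}=\frac12-\frac{\arcsin X_{uv}}{\pi}\le\frac12-\frac{X_{uv}}{\pi}.$$
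For each of the $d|\bar S|$ edges of $H$, this probability is exactly $1/2$.

Adding (1) for the pairs $(S\cap P,\ \bar S\setminus P)$ and $(S\setminus P,\ \bar S\cap P)$ gives
$$\frac{\#\{\text{separated edges of }H\}}{d}\le\frac{\#\{\text{separated pairs in }S\times\bar S\}}{K}+\delta n.$$
Taking expectations, $|\bar S|/2\le|\bar S|/2-C/(\pi K)+\delta n$. That is, $C\le\pi\delta Kn$.

Now let $X'$ be the block diagonal matrix that is all ones on $S\times S$ and agrees with $X$ on $\bar S\times\bar S$. It is feasible because $S$ is independent. Its value exceeds that of $X$ by at most $\delta/2$, so
$$\sum_{u,v\in S}(1-X_{uv})-2C\le\delta/2.$$
Consequently
$$\sum_{u\in S}\|X_u-\mathbf 1_S\|_1=\sum_{u,v\in S}(1-X_{uv})+C\le3C+\delta/2\le10\,\delta Kn.$$
One of the $K$ terms on the left is at most $10\delta n=\alpha n/4$. $\square$

### 2.3 The exact solution from linear programming

Fix $r$ as in Lemma 6, and let $w_v=X_{rv}+\alpha/4$ be the weights that Phase 2 uses for it. They lie in $[\alpha/4,\,1+\alpha/4]$.

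**Lemma 7** *Every nonempty $B\subseteq\bar S$ satisfies $w(N(B)\cap S)>w(B)$.*

**Proof:** Let $R\subseteq N(B)\cap S$ be the set of neighbors of $B$ in $H$. It suffices to show that $w(R)>w(B)$.

If $|R|>K/2$, then $|R|>\alpha n/2$, and Lemma 6 gives
$$w(R)-w(B)\ge|R|-\sum_{v\in R}(1-X_{rv})-\sum_{v\in B}X_{rv}-\frac{\alpha n}4\ge|R|-\frac{\alpha n}2>0.$$

If $|R|\le K/2$, we use $e_H(R,B)=d|B|$ in (1) to get $|B|\le|B|/2+\delta(|R|+|B|)$. Thus $|R|\ge(20/\alpha-1)|B|$, and
$$w(R)\ge\frac\alpha4|R|\ge\Big(5-\frac\alpha4\Big)|B|>\Big(1+\frac\alpha4\Big)|B|\ge w(B).\qquad\square$$

**Lemma 8** *The vector $\mathbf 1_S$ is the unique optimum of $\mathrm{LP}(w)$.*

**Proof:** It is feasible since $S$ is independent. Let $x\ne\mathbf 1_S$ be feasible, and for $0<t<1$ put
$$B_t=\{v\in\bar S:x_v>t\},\qquad R_t=\{u\in S:1-x_u>t\}.$$
The edge constraints imply that $N(B_t)\cap S\subseteq R_t$. By Lemma 7 and the positivity of the weights, $w(R_t)>w(B_t)$ unless both sets are empty. Since $x\neq\mathbf 1_S$, at least one of them is nonempty for all small $t$. Hence
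$$w(S)-\sum_{v\in V}w_vx_v=\sum_{u\in S}w_u(1-x_u)-\sum_{v\in\bar S}w_vx_v=\int_0^1\big(w(R_t)-w(B_t)\big)\,dt>0.\qquad\square$$

**Proof of Theorems 1 and 2:** By Lemma 5, $G_{\min}$ is typical with the required probability. In that case, by Lemma 8, Phase 2 lists $S$ when it reaches the row $r$. $\square$

## 3 Finding $k$-colorings

In the coloring model of [3, 8], $V$ is partitioned into $k$ color classes. Each pair of vertices from different classes becomes an edge independently with probability $p$, and the adversary may add more edges between different classes. We follow the reduction in [8].

**Proof of Theorem 3:** Let $S$ be a class of size at least $n/k$, and regard the random edges inside $\bar S$ as adversarial. For large $n$, Theorem 1 applies with $\alpha=1/k$. By a union bound, with high probability all such classes are listed. If the classes have equal sizes, we try all of the at most $n^k$ choices of $k$ listed sets until we find one that covers $V$. Such a cover yields a $k$-coloring. $\square$

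## 4 Conclusions

The proof separates the roles of the parameters. The semidefinite and linear programs need only a constant number of random edges at each vertex outside $S$. The threshold $\ln n/K$ enters just once, in Lemma 5, where it ensures that every such vertex receives that many.

The second phase uses nothing about $X_r$ except that it lies in $[0,1]^V$ and is within $\ell_1$ distance $\alpha n/4$ of $\mathbf 1_S$. When $G_{\min}$ is typical, any method that produces such an estimate can therefore be made exact by one linear program.

## A Numerical precision

The free variables of Phase 1 are the entries $X_{uv}$ for distinct nonadjacent $u,v$. (If there are none, $X$ is the identity.) In these coordinates the feasible region lies in the unit cube. By diagonal dominance, it contains the cube $Q$ in which every coordinate is in $[0,1/n]$.

The ellipsoid method [10] therefore finds, in time polynomial in $n$ and $\log(1/\rho)$, a rational point within distance $\rho$ of the feasible region whose value is at least the optimum minus $\rho$. Moving this point a fraction $2n\rho$ of the way to the center of $Q$ makes it exactly feasible, by convexity, and changes its value by $O(n^3\rho)$. Taking $\rho$ to be a small constant multiple of $\delta/n^3$ gives the matrix that Phase 1 requires. The linear programs of Phase 2 then have rational data of polynomial size, and can be solved exactly in polynomial time.
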